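# The optimum mixing threshold of the Ising model on planar graphs of large maximum degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral radius criteria of Hayes and Efthymiou give $O(n\log n)$ mixing of Glauber dynamics for the Ising model on planar graphs of maximum degree $\Delta$, for couplings up to $(1/\sqrt8-o(1))/\sqrt\Delta$. We determine how far the constant $1/\sqrt 8=0.3535\ldots$ can be raised. The answer is $c_*=\sqrt2\,W(1/2)=0.4974\ldots$, where $W$ is the Lambert function. For fixed $\varepsilon>0$ and all sufficiently large $\Delta$:

(a) At coupling $(1+\varepsilon)c_*/\sqrt\Delta$ and zero field, there are planar graphs with mixing time $n^{1+\Omega(1)}$.

(b) For couplings of absolute value at most $(1-\varepsilon)c_*/\sqrt\Delta$ and bounded fields, the mixing time is $O(n\log n)$ on all planar graphs, and on all graphs of any fixed genus.

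We also find the exact threshold for $r$-degenerate graphs, for all $2\le r\le\Delta/2$. Beyond it, at zero field, mixing can be exponentially slow, and the antiferromagnet has no FPRAS unless NP = RP.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph on $n$ vertices. The Ising model with couplings $K\in\mathbb R^E$ and fields $h\in\mathbb R^V$ is the distribution
$$\mu_{K,h}(\sigma)\propto\exp\Big(\sum_{uv\in E}K_{uv}\sigma_u\sigma_v+\sum_{v}h_v\sigma_v\Big),\qquad\sigma\in\{\pm1\}^V .$$
We speak of *coupling $J$* when $K_e=J$ for all $e$. Glauber dynamics has *optimum mixing* if its mixing time is $O(n\log n)$.

Efthymiou [E24] proves optimum mixing under several notions of effective degree. For the adjacency matrix $A_G$, his condition on the Ising model is $\tanh|J|\le(1-\varepsilon)/\|A_G\|_2$, which agrees with that of Hayes [H06]. Table 1 of [E24] lists three families where this beats the maximum degree bound: planar graphs, graphs of bounded genus and $r$-degenerate graphs. We ask where optimum mixing really ends on each family.

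For planar graphs of maximum degree $\Delta$, Dvořák and Mohar [DM10] show that $\|A_G\|_2\le\sqrt{8\Delta}+O(1)$, and that this is tight. The criterion therefore reaches $J\sqrt\Delta\approx0.3535$ and no further.

Two obstructions are known. On trees, optimum mixing fails beyond $J\sqrt\Delta\approx1$, by Berger, Kenyon, Mossel and Peres [BKMP05]. Recently, Schürmann [S27] found the highest possible ordering temperature of a planar zero-field ferromagnet for large $\Delta$. Some planar lattices order once $J\sqrt\Delta$ is a constant above $e^{-1/2}=0.6065\ldots$, while for any smaller constant correlations decay exponentially on every planar graph.

The threshold for optimum mixing is none of these numbers. Let $\omega=0.3517\ldots$ solve $\omega e^{\omega}=1/2$, and let
$$c_*=\sqrt2\,\omega=0.4974\ldots$$

**Theorem 1.1.** *For every $\varepsilon>0$ and $\Delta\ge\Delta_0(\varepsilon)$, there are $\eta>0$ and an infinite family of planar bipartite graphs of maximum degree at most $\Delta$ with the following property. At zero field and any coupling with $|J|\ge(1+\varepsilon)c_*/\sqrt\Delta$, Glauber dynamics has mixing time $\Omega(n^{1+\eta})$.*

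Most of our work goes into showing that no example does better.

**Theorem 1.2.** *For every $\varepsilon\in(0,1)$ and $g\ge0$, there are $\Delta_0$ and $C$ such that the following holds for $\Delta\ge\Delta_0$. Let $G$ have Euler genus at most $g$ and maximum degree at most $\Delta$. If $|K_e|\le(1-\varepsilon)c_*/\sqrt\Delta$ for all $e$, then Glauber dynamics on $\mu_{K,h}$ has mixing time at most $Cn\log(2n+n\|h\|_\infty)$.*

The couplings may have either sign, and $C$ does not depend on $\Delta$. Together with [S27], Theorem 1.1 exhibits a window $c_*<J\sqrt\Delta<e^{-1/2}$ where zero-field correlations decay exponentially on all planar graphs, yet optimum mixing fails on some of them.

The graphs in Theorem 1.1 arrange the common neighbours of two vertices in a chain, and then recurse on consecutive pairs. This construction is essentially the one in [S27], and it is a relative of the extremal graphs in [DM10]. Our contribution is the earlier transition at $c_*$ and the matching bound for all graphs of bounded genus.

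### 1.1. Further results for degenerate graphs

For $r$-degenerate graphs no asymptotics are needed. For integers $2\le r\le\Delta/2$, let
$$\theta_*(r,\Delta)=\frac1{\sqrt{r(\Delta-r)}+\sqrt{(r-1)(\Delta-r-1)}} .$$

**Theorem 1.3.** *Let $2\le r\le\Delta/2$ and $\tanh|J|<\theta_*(r,\Delta)$. On every $r$-degenerate graph of maximum degree at most $\Delta$, Glauber dynamics with coupling $J$ and fields $h$ has mixing time at most $Cn\log(2n+n\|h\|_\infty)$, where $C=C(r,\Delta,J)$.*

**Theorem 1.4.** *Let $2\le r\le\Delta/2$, fix $J$ with $\tanh|J|>\theta_*(r,\Delta)$, and take zero field. There are $r$-degenerate graphs of maximum degree at most $\Delta$ with mixing time $e^{\Omega(n)}$. If $J<0$, the partition function on this class has no FPRAS unless NP = RP.*

The table gives the resulting thresholds for $\tanh|J|$, in the worst case over the field.

| Family | From the spectral radius | True threshold |
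|---|---|---|
| Planar, or fixed genus | $(0.3535\ldots+o(1))/\sqrt\Delta$ | $(0.4974\ldots+o(1))/\sqrt\Delta$ |
| $r$-degenerate | $1/(2\sqrt{r(\Delta-r)})$ | $\theta_*(r,\Delta)$ |

Note that $\theta_*(2,\Delta)\approx0.4142/\sqrt\Delta$. So planar and 2-degenerate graphs have different thresholds, although their largest spectral radii agree to first order.

We do not treat the Hard-core model. For it, Guo and Zhang [GZ26] give an FPRAS on planar graphs at small constant fugacity, with no degree bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. For $F\subseteq E$, $A_F$ is the adjacency matrix of $(V,F)$.

## 2. Approach

This section is informal, and the proofs do not rely on it.

*The constant.* Take $J=c/\sqrt\Delta$, and give two vertices $\Delta/2$ common neighbours. Suppose that these neighbours form an Ising chain with effective coupling $K$, and hence with susceptibility $\chi=e^{2K}$. Summing them out couples the two vertices with strength $c^2\chi/2$. A self-similar graph thus satisfies $\log\chi=c^2\chi$. Each level of the recursion multiplies the variance per vertex of the magnetisation by $2c^2\chi^2$. Setting this factor to 1 gives $\log\chi=\omega$ and $c=c_*$.

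*Hierarchical graphs.* The computation depends on the 4-cycles of the graph, which non-backtracking walks do not see. We therefore count such walks only after summing out the deeper levels. This is possible when the graph is layered and each piece attaches to at most two vertices of the layer above. A quadratic form inequality shows that the chain is extremal among these graphs.

*General graphs.* Given a test vector, we make a graph of bounded genus hierarchical by deleting edges on which this vector has little weight. A correlation inequality, valid for all signs and fields, bounds the effect of the deletion. We use as test vector the top eigenvector of a matrix of worst-case covariances, and finish by continuity in $J$.

## 3. Spectral bounds for the worst-case covariances

For $J\ge0$, define the symmetric non-negative matrix
$$\Psi_{G,J}(u,v)=\sup\big\{|\mathrm{Cov}_{\mu_{K,h}}(\sigma_u,\sigma_v)|\ :\ \|K\|_\infty\le J,\ h\in\mathbb R^V\big\}.$$

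**Theorem 3.1.** *For every graph $G$, every $F\subseteq E$ and every $J\ge0$,*
$$\Psi_{G,J}\le\Psi_{G-F,J}+2J\,\Psi_{G,J}A_F\Psi_{G,J}.$$

For zero-field ferromagnets, bounds of this shape follow from the Lebowitz inequality [L74]. Theorem 3.1 needs no assumption on signs or fields.

Suppose that $V$ is partitioned into *levels* $V_i$, $i\in\mathbb Z$, and that every edge joins consecutive levels. The *parents* of $v\in V_i$ are its neighbours in $V_{i-1}$, and its *children* are its neighbours in $V_{i+1}$. A vertex with two parents is *double*.

Let $G_i$ be the subgraph induced by $\bigcup_{j\ge i}V_j$. A *piece* at level $i$ is a component of $G_i$ that meets $V_i$. Its *terminals* are its neighbours in $V_{i-1}$. Let $\Gamma_i$ be the graph on $V_i$ in which $u,v$ are adjacent if $\{u,v\}$ is the terminal set of a piece at level $i+1$.

**Definition 3.2.** A graph is *hierarchical* if it has a partition into levels such that

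- (H1) every piece has at most two terminals;
- (H2) for every $i$, each vertex of $\Gamma_i$ has at most two double neighbours in $\Gamma_i$.

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$. If $G$ is hierarchical with maximum degree at most $\Delta$, and $J\le(1-\varepsilon)c_*/\sqrt\Delta$, then $\|\Psi_{G,J}\|\le4/\varepsilon^2$.*

**Theorem 3.4.** *For every $g\ge0$ and $\delta>0$, the following holds for all sufficiently large $\Delta$. Let $G$ have Euler genus at most $g$ and maximum degree at most $\Delta$, and let $f\in\mathbb R_{\ge0}^V$ be a unit vector. Then there is $F\subseteq E$ such that $G-F$ is hierarchical and*
$$\sum_{uv\in F}f(u)f(v)\le\delta\sqrt\Delta .$$

## 4. Structure of the paper

Section 5 collects the known results that we use. Sections 6, 7 and 8 prove Theorems 3.1, 3.3 and 3.4. Section 9 derives the rapid mixing results. The lower bounds are in Sections 10 and 11, which do not depend on Sections 6–8. The appendix proves one standard lemma.

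## 5. Preliminaries for the analysis

### 5.1. Glauber dynamics and mixing times

A step of Glauber dynamics picks a uniformly random vertex and resamples its spin given all other spins. The mixing time $T_{\rm mix}$ is the time needed to come within total variation distance $1/4$ of equilibrium from the worst start.

If a function $X$ changes by at most 2 in each step, its Dirichlet form is at most 2. The relaxation time is then at least $\mathrm{Var}(X)/2$, so by [LP17],
$$T_{\rm mix}\ge(\mathrm{Var}(X)/2-1)\log2.\tag{5.1}$$

For upper bounds we use the stochastic localisation theorem of Chen and Eldan, specialised to the Ising model; see also [BD24]. Here $K$ is viewed as a symmetric matrix.

**Theorem 5.1** ([CE22]). *There is an absolute constant $C$ with the following property. Suppose that the covariance matrix of $\mu_{sK,h'}$ has norm at most $\psi$ for all $s\in[0,1]$ and $h'\in\mathbb R^V$. Then Glauber dynamics on $\mu_{K,h}$ satisfies*
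$$T_{\rm mix}\le Ce^{C\psi\|K\|}\,n\log(2n+n\|h\|_\infty).$$

We also use Griffiths' inequalities. When all couplings and fields are non-negative, the expectation of any product of spins is non-negative, and it is non-decreasing in each coupling and field.

### 5.2. Non-backtracking walks

For a graph $\Gamma$ with edge weights $\theta_e=\tanh\bar K_e\ge0$, define the symmetric matrix $H(\theta)$ by
$$y^{\mathsf T}H(\theta)y=\|y\|^2-\sum_{e}Q_e(y),\qquad Q_{uv}(y)=\sinh(2\bar K_{uv})\,y_uy_v-\sinh^2(\bar K_{uv})\,(y_u^2+y_v^2).$$
This is the Bethe Hessian [WF09]. Its unweighted form is used to bound influences in [E22].

For a function $\varphi$ of the spins, let $\partial\varphi(v)$ be half the largest change in $\varphi$ caused by flipping $\sigma_v$. The influence of a vertex $w$ on $\varphi$ is
$$I_w\varphi=\tfrac12\big(\mathbb E[\varphi\mid\sigma_w=1]-\mathbb E[\varphi\mid\sigma_w=-1]\big).$$
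Note that $\mathrm{Cov}(\sigma_w,\varphi)=\mathrm{Var}(\sigma_w)\,I_w\varphi$.

**Lemma 5.2.** *Suppose that $H(z\theta)$ is positive definite for all $z\in[0,1]$. Then $M=H(\theta)^{-1}$ has non-negative entries. For every Ising model on $\Gamma$ with $|K_e|\le\bar K_e$, every pinning, every unpinned $w$ and every $\varphi$,*
$$|I_w\varphi|\le(M\,\partial\varphi)(w).$$
*In particular, $|\mathrm{Cov}(\sigma_w,\sigma_v)|\le M(w,v)$.*

The proof is in Appendix A.

### 5.3. Graphs on surfaces

The graphs of Euler genus at most $g$ form a minor-closed class. We need four facts.

- **(G1)** Such a graph on $k\ge3$ vertices has at most $3k-6+3g$ edges, and at most $2k-4+2g$ if it is bipartite.
- **(G2)** For every $\nu>0$ there is $M_0=M_0(g,\nu)$ such that, in any such graph, one can delete at most a $\nu$-fraction of the vertices and leave only components of size at most $M_0$ [LT80, AST90].
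- **(G3)** A union of $k$ non-planar graphs that are disjoint apart from one common vertex has Euler genus at least $k$ [SB77].
- **(G4)** Any graph has an orientation with out-degrees at most $b(v)$, provided that every vertex set $U$ spans at most $\sum_{v\in U}b(v)$ edges [Ha65].

By (G1) and (G4), a graph of Euler genus at most $g$ has an orientation with out-degrees at most $d=3+3g$. The matrix of this orientation has row sums at most $d$ and column sums at most $\Delta$. Hence
$$\|A_G\|\le2\sqrt{d\Delta}.\tag{5.2}$$

## 6. Proof of Theorem 3.1 – Removing edges

Write $\Psi=\Psi_{G,J}$ and fix $u,v$. For $\|K\|_\infty\le J$, let
$$\phi(K)=\sup_h|\mathrm{Cov}_{\mu_{K,h}}(\sigma_u,\sigma_v)|.$$

Let $K'$ be obtained from $K$ by adding a small number $\delta$ to $K_{xy}$. Fix $s>0$. Choose $a,b$ with $\tanh a=s\sqrt{|\tanh\delta|}$ and $\tanh a\tanh b=\tanh\delta$. Then $e^{\delta\sigma_x\sigma_y}$ is proportional to $\cosh(a\sigma_x+b\sigma_y)$. So $\mu_{K',h}$ is a mixture, with some weights $p$ and $1-p$, of the two measures $\mu_{K,h\pm(a1_x+b1_y)}$.

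The derivative of $\mathbb E\sigma_u$ in $h_x$ is $\mathrm{Cov}(\sigma_u,\sigma_x)$. The means of $\sigma_u$ under the two measures therefore differ by at most $2(|a|\Psi_{ux}+|b|\Psi_{uy})$, and similarly for $\sigma_v$. Since $p(1-p)\le1/4$, the law of total covariance gives
$$\phi(K')\le\phi(K)+(|a|\Psi_{ux}+|b|\Psi_{uy})(|a|\Psi_{vx}+|b|\Psi_{vy}).$$

Now move $K_{xy}$ from 0 to a value in $[-J,J]$ in equal steps, and let the step size $\delta$ tend to 0. We have $|a|\sim s\sqrt{|\delta|}$ and $|b|\sim\sqrt{|\delta|}/s$. So the total increase of $\phi$ is at most
$$J\,(s\Psi_{ux}+\Psi_{uy}/s)(s\Psi_{vx}+\Psi_{vy}/s).$$
Put $P=\Psi_{ux}\Psi_{yv}$ and $P'=\Psi_{uy}\Psi_{xv}$. The infimum of this bound over $s$ is $J(P+P'+2\sqrt{PP'})\le2J(P+P')$.

Start with all couplings in $F$ equal to zero, so that $\phi\le\Psi_{G-F,J}(u,v)$, and switch them on one at a time. The increases sum to at most $2J(\Psi A_F\Psi)(u,v)$. ∎

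## 7. Proof of Theorem 3.3 – Hierarchical graphs

Let $J_*=c_*/\sqrt\Delta$, and let $A_i$ be the $V_{i-1}\times V_i$ block of $A_G$. Call an Ising model on $G_i$ *admissible* if its couplings are at most $J_*$ in absolute value. Its fields are arbitrary.

**Proposition 7.1.** *There are $V_i\times V_i$ matrices $M_i$ with non-negative entries such that:*

*(a) $\|M_i\|\le2$ and $J_*\|A_iM_i\|\le1$.*

*(b) In every admissible model on $G_i$, under every pinning within $V_i$, we have $|I_w\varphi|\le(M_i\,\partial\varphi)(w)$ for all unpinned $w\in V_i$ and all functions $\varphi$ of the spins in $V_i$.*

**Proof of Theorem 3.3.** Consider $\mu_{K,h}$ with $\|K\|_\infty\le J$, and fix $v\in V_j$. For $i\le j$, let $\varphi_i$ be the conditional expectation of $\sigma_v$ given all levels up to $i$. It depends only on the spins in $V_i$, and $\partial\varphi_j=1_v$.

The function $\varphi_{i-1}$ is the mean of $\varphi_i$ in an admissible model on $G_i$ whose fields depend on the spins in $V_{i-1}$. For $u\in V_{i-1}$, let $\sigma_u$ vary continuously in $[-1,1]$. The derivative of $\varphi_{i-1}$ in $\sigma_u$ is $\sum_wK_{uw}\mathrm{Cov}(\sigma_w,\varphi_i)$, where $w$ runs over the children of $u$. By (b),
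$$\partial\varphi_{i-1}\le JA_iM_i\,\partial\varphi_i.\tag{7.1}$$

Let $T$ be the $V\times V$ matrix whose $V_i\times V_j$ block is
$$M_i\,(JA_{i+1}M_{i+1})\cdots(JA_jM_j)$$
for $i\le j$, and zero for $i>j$. By (a), the blocks with $j-i=k$ form a matrix of norm at most $2(1-\varepsilon)^k$. Hence $\|T\|\le2/\varepsilon$.

Reveal the spins one at a time, in order of non-decreasing level. Revealing $w\in V_i$, with $i\le j$, changes the conditional mean of $\sigma_v$ by
$$I_w\varphi_i\cdot(\sigma_w-\mathbb E[\sigma_w\mid\text{past}]),$$
where the influence is computed given the past. By (b) and (7.1), $|I_w\varphi_i|\le T(w,v)$. Deeper vertices cause no change. Since martingale increments are orthogonal,
$$|\mathrm{Cov}(\sigma_v,\sigma_{v'})|\le\sum_wT(w,v)T(w,v').$$
The matrix $T$ does not depend on $K$ or $h$. Thus $\Psi_{G,J}\le T^{\mathsf T}T$, and $\|\Psi_{G,J}\|\le4/\varepsilon^2$. ∎

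### 7.1. Proof of Proposition 7.1

The following lemma expresses that the uniform chain is extremal.

**Lemma 7.2.** *Let $\Gamma$ be a graph in which some vertices are called double, and every vertex has at most two double neighbours. Let $\alpha_{e,u}\ge0$ satisfy $\sum_{e\ni u}\alpha_{e,u}\le1$ for each vertex $u$. Set $\zeta_v=2\omega$ for double $v$, and $\zeta_v=3\omega/2$ otherwise. If*
$$0\le\bar K_e\le\omega\sqrt{\alpha_{e,u}\alpha_{e,v}}\qquad\text{for all }e=uv,\tag{7.2}$$
*then $H(\tanh\bar K)\succeq\mathrm{diag}(\zeta)$.*

For an edge $e\ni u$ of $\Gamma_i$, let $\alpha_{e,u}\Delta$ be the number of children of $u$ that lie in pieces with terminal set $e$. Then $\sum_{e\ni u}\alpha_{e,u}\le1$. We prove the following statement by induction, starting from the deepest level.

> $(\ast_i)$ There are numbers $\bar K_e$ on the edges of $\Gamma_i$, satisfying (7.2), such that the marginal on $V_i$ of every admissible model on $G_i$ is an Ising model on $\Gamma_i$ with couplings at most $\bar K_e$ in absolute value.

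Given $(\ast_i)$, let $H=H(\tanh\bar K)$ and $M_i=H^{-1}$. By (H2), Lemma 7.2 applies to $\bar K$ and to all smaller weights. So Lemma 5.2 gives (b) and the non-negativity of $M_i$, and we have
$$0\preceq M_i\preceq\mathrm{diag}(\zeta)^{-1}.\tag{7.3}$$
In particular $\|M_i\|\le2/(3\omega)<2$.

For the second bound in (a), let $y=M_ix$, and let $p(v)\le2$ be the number of parents of $v$. From $\|x-2\omega y\|^2\ge0$ we get
$$\|x\|^2\ge4\omega\,y^{\mathsf T}Hy-4\omega^2\|y\|^2\ge\sum_v(4\omega\zeta_v-4\omega^2)y_v^2\ge2\omega^2\sum_vp(v)y_v^2 .$$
By Cauchy–Schwarz, $\|A_iy\|^2\le\Delta\sum_vp(v)y_v^2$. Since $J_*^2\Delta=2\omega^2$, we obtain $J_*\|A_iy\|\le\|x\|$, which proves (a).

It remains to carry out the induction. The deepest level spans no edges, so the statement is trivial there. Assume $(\ast_{i+1})$, and sum out the spins of $G_{i+1}$. By (H1), each component of $G_{i+1}$ contributes a constant, a field, or a factor on an edge of $\Gamma_i$.

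Fix an edge $e=uv$ of $\Gamma_i$. Let $a,b\in\{0,1\}^{V_{i+1}}$ indicate the children of $u$ and of $v$, respectively, in pieces with terminal set $e$. Let $Z(\sigma_u,\sigma_v)$ be the partition function of these pieces, which is defined for all real $\sigma_u,\sigma_v$. The induced coupling on $e$ equals
$$\frac14\log\frac{Z(1,1)Z(-1,-1)}{Z(1,-1)Z(-1,1)}=\frac14\iint_{[-1,1]^2}\mathrm{Cov}\Big(\sum_wa_wK_{uw}\sigma_w,\ \sum_wb_wK_{vw}\sigma_w\Big)\,d\sigma_u\,d\sigma_v .$$
By (b) at level $i+1$, its absolute value is at most $\bar K_e:=J_*^2\,a^{\mathsf T}M_{i+1}b$.

For any $s>0$, (7.3) gives
$$4a^{\mathsf T}M_{i+1}b\le(sa+b/s)^{\mathsf T}M_{i+1}(sa+b/s)\le\sum_w\frac{(sa_w+b_w/s)^2}{\zeta_w}\le\frac{s^2\|a\|^2+s^{-2}\|b\|^2}{\omega}.$$
The last step holds term by term. If $a_w=b_w=1$, then $w$ is double, so $\zeta_w=2\omega$. Otherwise we use $\zeta_w\ge\omega$.

Optimising over $s$ yields $a^{\mathsf T}M_{i+1}b\le\|a\|\|b\|/(2\omega)$. As $\|a\|^2=\alpha_{e,u}\Delta$ and $\|b\|^2=\alpha_{e,v}\Delta$, this is (7.2). ∎

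**Proof of Lemma 7.2.** We use $e^{-\omega}=2\omega$ and $0.35<\omega<0.36$. Put $\gamma=1-2\omega-2\omega^2>0$. The off-diagonal entries of $H$ are non-positive, so it suffices to consider $y\ge0$.

Fix $e=uv$, and abbreviate $K=\bar K_e$, $\alpha=\alpha_{e,u}$ and $\alpha'=\alpha_{e,v}$. From $y_u^2+y_v^2\ge2y_uy_v$ and (7.2),
$$Q_e(y)\le(1-e^{-2K})y_uy_v,\qquad 2Ky_uy_v\le\omega(\alpha y_u^2+\alpha'y_v^2).$$

*Neither end is double.* Since $1-e^{-2K}\le2K$,
$$Q_e(y)\le\omega\alpha\,y_u^2+\omega\alpha'\,y_v^2 .$$

*Both ends are double.* The tangent to $1-e^{-x}$ at $x=\omega$ gives $1-e^{-2K}\le\gamma+2\omega\cdot2K$. Hence
$$Q_e(y)\le(\gamma/2+2\omega^2\alpha)\,y_u^2+(\gamma/2+2\omega^2\alpha')\,y_v^2 .$$

*Only $u$ is double.* We claim that
$$Q_e(y)\le p\,y_u^2+q\,y_v^2,\qquad\text{where }p=2\omega^2\alpha,\quad q=\omega\alpha'+0.05 .$$
With $S=\sinh^2K$, the claim holds if $(p+S)(q+S)\ge S(1+S)$, that is, if $pq\ge S(1-p-q)$. Since $K<0.36$,
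$$S\le1.05K^2\le0.525\,p\alpha'\le1.5\,p\,(q-0.05).$$
As $q<1$, it is enough that $q\ge1.5(q-0.05)(1-q)$. This says $1.5q^2-0.575q+0.075\ge0$, which holds because the discriminant is negative.

Now add these bounds over all edges, recalling that each vertex has at most two double neighbours. At a double vertex, the coefficient of $y_v^2$ is at most $\gamma+2\omega^2=1-2\omega$. At any other vertex it is at most $\omega+0.1\le1-3\omega/2$. ∎

## 8. Proof of Theorem 3.4 – The decomposition

There are finitely many choices of $F$, so by a limiting argument we may assume $f>0$. Let $q=\sqrt\Delta$, and call $f(u)f(v)$ the *weight* of the edge $uv$. By (5.2), the total weight is at most $\sqrt d\,q$. The constants $\kappa>1$, $R_0>\log\kappa$ and $\nu>0$ are chosen at the end.

**Step 1: ratios.** Delete each edge $uv$, named so that $f(u)\ge f(v)$, for which $f(u)/f(v)\notin[q/\kappa,q\kappa]$.

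If the ratio exceeds $q\kappa$, the weight is at most $f(u)^2/(q\kappa)$. These edges weigh at most $q/\kappa$ in total. If the ratio is below $q/\kappa$, the weight is at most $(q/\kappa)f(x)^2$ for either end $x$. Charging each such edge to its tail in the orientation of Section 5.3 gives a total of at most $dq/\kappa$.

**Step 2: levels.** We use a random shift, in the spirit of Baker [B94]. For large $\Delta$, write $\log q=mR$ with $m$ a positive integer and $R\in[R_0,2R_0]$. For $\xi$ uniform in $[0,1)$, put
$$j(v)=\lfloor\xi-R^{-1}\log f(v)\rfloor .$$
A remaining edge has $j(v)-j(u)\ne m$ with probability at most $(\log\kappa)/R_0$. Fix $\xi$ so that such edges weigh at most $\sqrt d\,q(\log\kappa)/R_0$, and delete them.

Give $v$ the level $\lfloor j(v)/m\rfloor$. Every edge now joins consecutive levels, and $f$ is smaller at the child. Within a component, $j$ is constant modulo $m$. So on the vertices of one level in one component, $f$ varies by a factor of at most $e^{2R_0}$.

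**Step 3: pieces.** We treat the levels in turn, starting from the deepest. Suppose that every piece at level $i+1$ has at most two terminals. Then $\Gamma_i$ is a minor of $G$, and its components are the intersections of $V_i$ with the pieces at level $i$. We perform three operations.

(a) Apply (G2) to each component of $\Gamma_i$, and delete all edges at the resulting vertex set $S_i$. By Step 2,
$$\sum_{v\in S_i}f(v)^2\le\nu e^{4R_0}\sum_{v\in V_i}f(v)^2.$$
Each piece at level $i$ now has at most $M_0$ vertices in $V_i$.

(b) Form the bipartite graph that joins each piece at level $i$ to its terminals. It is a minor of $G$. By (G1) and (G4), it has an orientation with out-degree at most 2 at pieces and at most $2+2g$ at terminals. For each arc from a terminal to a piece, delete all edges between the two. Now (H1) holds at level $i$.

(c) Call a piece at level $i$ *bad* if it contains a vertex of $V_i$ with three double neighbours in $\Gamma_i$. Delete all edges between bad pieces and their terminals. Now (H2) holds at level $i$.

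We claim that in (c) each $u\in V_{i-1}$ is a terminal of at most $4g$ bad pieces. In a bad piece, the three double vertices are adjacent to both terminals. So the piece and its terminals contain a $K_{3,3}$ minor, with the two terminals as branch vertices on the same side.

Suppose that $u$ is a terminal of $t\ge1$ bad pieces, and that these have $k$ distinct second terminals. By (G3), $k\le g$. The $t$ minors together form a bipartite minor with $4t+k+1$ vertices and $9t$ edges. By (G1), $t\le2k+2g-2\le4g$, as claimed.

Later operations delete only edges with an end in a level $j<i$. They leave $\Gamma_i$ and the pieces at level $i$ unchanged, and can only remove terminals and parents. So (H1) and (H2) persist, and the final graph is hierarchical.

**The total weight.** Let $S=\bigcup_iS_i$. The edges deleted in (a) weigh at most $\|f1_S\|\,\|A_Gf\|$. In (b) and (c), each vertex $u$ loses at most $(2+6g)M_0$ edges to children, each of weight at most $f(u)^2$. Altogether, the deleted edges weigh at most
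$$\frac{(d+1)q}{\kappa}+\frac{\sqrt d\,q\log\kappa}{R_0}+2\sqrt{d\nu}\,e^{2R_0}q+(2+6g)M_0 .$$
Choose $\kappa$, then $R_0$, then $\nu$, so that each of the first three terms is at most $\delta q/4$. For large $\Delta$, so is the fourth. ∎

## 9. Proof of the rapid mixing results in Section 1

### 9.1. Proof of Theorem 1.2

Let $\delta=\varepsilon^2/64$, and take $\Delta$ large enough for Theorem 3.4. For $0\le J\le(1-\varepsilon)c_*/\sqrt\Delta$, let $\psi(J)=\|\Psi_{G,J}\|$. The derivative of a covariance in a coupling is bounded uniformly in all parameters, so $\psi$ is continuous. Also $\psi(0)=1$.

By Perron–Frobenius, there is a unit vector $f\ge0$ with $\Psi_{G,J}f=\psi f$. Take $F$ from Theorem 3.4 for this $f$, so that $f^{\mathsf T}A_Ff\le2\delta\sqrt\Delta$. Since $J\sqrt\Delta\le1/2$, Theorems 3.1 and 3.3 give
$$\psi=f^{\mathsf T}\Psi_{G,J}f\le\|\Psi_{G-F,J}\|+2J\psi^2f^{\mathsf T}A_Ff\le\frac4{\varepsilon^2}+\frac{\varepsilon^2}{32}\psi^2 .$$
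The value $\psi=8/\varepsilon^2$ violates this inequality. By continuity, $\psi(J)<8/\varepsilon^2$ on the whole interval.

Hence every measure $\mu_{sK,h'}$ has covariance norm at most $8/\varepsilon^2$. By (5.2), $\|K\|\le\sqrt d$. Theorem 5.1 completes the proof. ∎

### 9.2. Proof of Theorem 1.3

Let $s=\Delta-r$ and $\tau=\sqrt{s/r}\ge1$, and let $D$ be the diagonal matrix of degrees. For a constant weight $\theta$,
$$(1-\theta^2)H(\theta)=I-\theta A_G+\theta^2(D-I).\tag{9.1}$$
Orient $G$ with out-degrees at most $r$, and use $2y_uy_v\le\tau y_u^2+y_v^2/\tau$ on each arc $u\to v$. This bounds (9.1) from below, in the semidefinite order, by the diagonal matrix with entries
$$1-\theta^2-\mathrm{out}(v)\,\theta(\tau-\theta)-\mathrm{in}(v)\,\theta(1/\tau-\theta).$$
For $\theta\le\theta_*\le1/\tau$, this expression is smallest when $\mathrm{out}(v)=r$ and $\mathrm{in}(v)=s$. It then equals
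$$P(\theta)=1-2\theta\sqrt{rs}+(\Delta-1)\theta^2 .$$
The roots of $P$ are $1/(\sqrt{rs}\pm\sqrt{(r-1)(s-1)})$, and the smaller one is $\theta_*$. So $H(\theta)\succeq P(\theta)I$ is positive definite for all $\theta<\theta_*$. Lemma 5.2 gives $\|\Psi_{G,|J|}\|\le1/P(\tanh|J|)$, and Theorem 5.1 applies. ∎

## 10. Proof of Theorem 1.1 – The planar example

Let $t=\lfloor\Delta/2\rfloor-1$. We define graphs $G^{(L)}$ with two terminals $u,v$. The graph $G^{(0)}$ consists of the terminals alone. In $G^{(L+1)}$, the terminals have $t$ common neighbours $w_1,\dots,w_t$. For each $j<t$, we attach a copy of $G^{(L)}$ with terminals $w_j,w_{j+1}$.

Each copy can be drawn inside the face $uw_jvw_{j+1}$, so $G^{(L)}$ is planar, with its terminals on the outer face. It is bipartite, has maximum degree at most $2t+2\le\Delta$, and has $n\le t^L+2$ vertices.

Flipping the spins on one side of the bipartition reverses the sign of $J$, so assume $J>0$. Let $X_L$ be the sum of the non-terminal spins. By (5.1), it suffices to show that $\mathrm{Var}(X_L)=\Omega(n^{1+\eta})$. By Griffiths' inequalities, we may take $J=c/\sqrt\Delta$ with $c=(1+\varepsilon)c_*$.

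Let $\langle\cdot\rangle_K$ denote expectation for the zero-field chain $w_1,\dots,w_t$ with coupling $K\ge0$, and let $S=\sum_j\sigma_{w_j}$. Define
$$F(K)=\tfrac12\log\langle e^{2JS}\rangle_K,\qquad m(K)=\langle Se^{2JS}\rangle_K/\langle e^{2JS}\rangle_K .$$
Both functions are non-decreasing, by Griffiths' inequalities.

**Claim 10.1.** *For fixed $K\ge0$, as $\Delta\to\infty$, we have $2F(K)\to c^2e^{2K}$ and $m(K)/\sqrt t\to\sqrt2\,c\,e^{2K}$.*

*Proof.* In a uniform field $h$, the transfer matrix of the chain has top eigenvalue
$$\lambda(h)=e^K\cosh h+\sqrt{e^{2K}\sinh^2h+e^{-2K}}=2\cosh K\,\big(1+e^{2K}h^2/2+O(h^4)\big).$$
As $h\to0$, the partition function is $(2+o(1))\lambda(h)^{t-1}$, uniformly in $t$. Therefore $\log\langle e^{zS/\sqrt t}\rangle_K\to e^{2K}z^2/2$ for each $z$. These functions of $z$ are convex, so they and their derivatives converge locally uniformly. Evaluate them at $z=2J\sqrt t\to\sqrt2\,c$. ∎

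**The effective coupling.** The terminals of $G^{(L)}$ have law proportional to $e^{K_L\sigma_u\sigma_v}$, where $K_0=0$ and $K_{L+1}=F(K_L)$.

For $0\le x\le\omega$ we have $xe^{-x}\le\omega e^{-\omega}=c_*^2$, and so $c^2e^x-x\ge c^2-c_*^2>0$. By monotonicity, the convergence of $F$ in Claim 10.1 is uniform on $[0,\omega/2]$. So for large $\Delta$, $F(K)-K$ is bounded below by a positive constant on this interval. As $F$ is non-decreasing, $K_L\ge\omega/2$ for all large $L$.

Since $\sqrt2\,c\,e^\omega=1+\varepsilon$, Claim 10.1 now gives, for large $\Delta$ and all large $L$,
$$m(K_L)-1\ge m(\omega/2)-1\ge(1+\varepsilon/2)\sqrt t.\tag{10.1}$$

**The variance.** When $\sigma_u\ne\sigma_v$, the terminals exert no net field. By symmetry,
$$\mathbb E[X_L\mid\sigma_u,\sigma_v]=\gamma_L(\sigma_u+\sigma_v)$$
for some $\gamma_L$, which is positive for $L\ge1$. Conditioning on the chain in $G^{(L+1)}$, we find
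$$2\gamma_{L+1}=\mathbb E\big[S+\gamma_L(2S-\sigma_{w_1}-\sigma_{w_t})\,\big|\,\sigma_u=\sigma_v=1\big]\ge2\gamma_L\,(m(K_L)-1).$$
Together with (10.1) and $\mathbb E(\sigma_u+\sigma_v)^2\ge2$, this yields
$$\mathrm{Var}(X_L)\ge2\gamma_L^2=\Omega\big((1+\varepsilon/2)^{2L}t^L\big)=\Omega(n^{1+\eta}),\qquad\eta=\frac{2\log(1+\varepsilon/2)}{\log t}.$$
This proves the theorem. ∎

## 11. Proof of Theorem 1.4 – Slow mixing and hardness

We use phase gadgets, as in Sly's reduction [Sl10]. As in [GŠV26], we only need to control the overall bias of a gadget. Let $\theta=\tanh|J|$ and $s=\Delta-r$.

**Lemma 11.1.** *There are $m\in(0,1]$ and, for an infinite sequence of $N$, bipartite $r$-degenerate graphs $B_N$ of size $O(N)$ and maximum degree at most $\Delta$. Each has $N$ marked leaves, called ports, on one side of the bipartition. At coupling $|J|$ and zero field, the average $x$ of the port spins has the following property. For every $\delta>0$ there is $\kappa>0$ such that, for large $N$,*
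$$\Pr(|x|>m+\delta)\le e^{-\kappa N},\qquad\Pr(|x-m|\le\delta)\ge e^{-o(N)}.\tag{11.1}$$

**Proof of Theorem 1.4.** Assume first that $J<0$. Let $\mathcal H$ be a graph on $k$ vertices with maximum degree at most 3, and put $\Phi=2\,\mathrm{MaxCut}(\mathcal H)-|E(\mathcal H)|$.

Take a copy of $B_N$ for each vertex of $\mathcal H$. For each edge of $\mathcal H$, choose an independent uniformly random perfect matching between the ports of the two copies. Join each matched pair by a new path of odd length $\ell\ge3$. The ports now have degree at most $4\le\Delta$, and the graph is $r$-degenerate.

Flip the spins on the side of each copy that has no ports, and sum out the paths. Up to an easily computed factor, the partition function becomes
$$Y=\mathbb E\prod_{ab\text{ matched}}(1-w\sigma_a\sigma_b),\qquad w=\theta^\ell ,$$
where the copies are independent zero-field ferromagnets. Fix a small $\delta>0$, and then $\ell$ such that $w\le\min(\delta,\kappa/3)$. We show that, with probability tending to 1 as $N\to\infty$, uniformly in $\mathcal H$,
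$$\log Y=wN\big(m^2\Phi+O(\delta k)\big).\tag{11.2}$$

*Upper bound.* Fix the spins, with port averages $x_i$. By Hoeffding's bound for sampling without replacement, the mean of the product over the matchings is at most
$$\exp\Big(-wN\sum_{ij\in E(\mathcal H)}x_ix_j+2w^2N|E(\mathcal H)|\Big).\tag{11.3}$$
Truncate each $x_i$ to $[-m-\delta,m+\delta]$. Each truncated coordinate changes the sum by at most 3. After truncation, $-\sum x_ix_j\le(m+\delta)^2\Phi$ by multilinearity. By (11.1), the mean of $Y$ is thus at most
$$e^{wN(m^2\Phi+O(\delta k))}\big(1+e^{(3w-\kappa)N}\big)^k .$$
The last factor is at most $2^k$, and Markov's inequality gives the upper bound.

*Lower bound.* Condition each $x_i$ to lie within $\delta$ of $\pm m$, with signs given by a maximum cut. Let $\bar\sigma_a$ be the conditional means. By (11.1), Jensen's inequality, and $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$,
$$\log Y\ge-o(N)k-w^2N|E(\mathcal H)|-w\sum_{ab\text{ matched}}\bar\sigma_a\bar\sigma_b .$$
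Over the matchings, the last sum has mean $-N(m^2\Phi+O(\delta k))$ and variance $O(Nk)$. Chebyshev's inequality completes the proof of (11.2).

*Hardness.* Fix $\delta$ small and $N$ large. By (11.2), an FPRAS would estimate the maximum cut of a cubic graph to within an arbitrarily small multiple of $k$. This task is NP-hard [AK00], so NP = RP would follow.

*Slow mixing.* Let $\mathcal H$ be a single edge, and let $N\to\infty$. By (11.3) and Markov's inequality, with high probability the configurations with $|x_1|\le1/N$ contribute at most $e^{O(\delta wN)}$ to $Y$. By (11.2), for small $\delta$ they have Gibbs probability $e^{-\Omega(N)}$.

The dynamics must visit these configurations to pass between the symmetric events $x_1>1/N$ and $x_1<-1/N$. The conductance bound [LP17] gives $T_{\rm mix}=e^{\Omega(N)}$. This graph is bipartite and has $O(N)$ vertices, so the conclusion also holds for $J>0$. ∎

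**Proof of Lemma 11.1.** Since $r\ge2$, the polynomial $P$ of Section 9.2 has distinct roots. Choose $\theta_0<\theta$ with $P(\theta_0)<0$.

Take $L$ layers of sizes $n_i=r^{L-i}s^{i-1}$, and join consecutive layers by disjoint copies of $K_{r,s}$. This graph is bipartite and $r$-degenerate, with maximum degree at most $\Delta$. The vector equal to $n_i^{-1/2}\sin\frac{\pi i}{L+1}$ on layer $i$ has Rayleigh quotient $2\sqrt{rs}\cos\frac\pi{L+1}$ for the adjacency matrix.

So for large $L$, the matrix (9.1) has a negative eigenvalue at $\theta_0$, and it is singular at some smaller weight. By the Ihara–Bass formula [Ba92], the reciprocal of that weight is an eigenvalue of the non-backtracking matrix. Hence some component has non-backtracking spectral radius $\rho>1/\theta$.

Attach a leaf $p$ to a vertex $p'$ in the last layer of this component, and call the result $B$. Let $B_N$ be $N$-fold covers of $B$ whose girth tends to infinity. The ports are the preimages of $p$.

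Put a field $h>0$ on the ports. By Griffiths' inequalities, the magnetisation of a port is at least its value in a tree-like ball around it. That value comes from iterating, from zero, the recursion
$$y_{u\to v}=h1_{u=p}+\sum_{u'\sim u,\ u'\ne v}\operatorname{artanh}(\theta\tanh y_{u'\to u})$$
on the directed edges of $B$. The iterates increase to a fixed point $y$. It is positive on every directed edge that ends a non-backtracking walk from $p$.

Let $z\ge0$ be a Perron vector, so that $\sum_{u'\sim u,\,u'\ne v}z_{u'\to u}=\rho z_{u\to v}$. Following positive entries backwards shows that each edge in the support of $z$ can be reached from a directed cycle in that support. As $B$ is connected, every directed cycle can be reached from $p$ without backtracking, and can likewise reach $p$. Hence $y>0$ on the support of $z$, and $z_{p'\to p}>0$.

Choose $\theta_1\in(1/\rho,\theta)$ and $a_0>0$ such that $\operatorname{artanh}(\theta\tanh\xi)\ge\theta_1\xi$ for $0\le\xi\le a_0\|z\|_\infty$. If $y\ge az$ with $0<a\le a_0$, the recursion gives $y\ge\theta_1\rho\,az$. Therefore $y\ge a_0z$, whatever the value of $h>0$. As $N\to\infty$, the port magnetisations are thus at least $m_0-o(1)$, where $m_0=\theta\tanh(a_0z_{p'\to p})>0$.

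Let $\Lambda_N(h)=N^{-1}\log\mathbb Ee^{hNx}$, with the expectation at zero field. These functions are even, convex and 1-Lipschitz, so along a subsequence they converge to some $\Lambda$. Since $\Lambda_N'(h)$ is the average port magnetisation, $m:=\Lambda'(0+)$ lies in $[m_0,1]$.

Chernoff's bound with a small $h$ gives the first part of (11.1). For the second part, every $h>0$ satisfies
$$e^{hmN-o(N)}\le\mathbb Ee^{hNx}\le e^{h(m-\delta)N}+e^{hN}\Pr(x\ge m-\delta).$$
As $h$ can be arbitrarily small, $\Pr(x\ge m-\delta)\ge e^{-o(N)}$. Subtracting the first part finishes the proof. ∎

## Appendix A. A standard proof

**Proof of Lemma 5.2.** We first show, by the argument of Weitz [W06], that
$$|I_w\varphi|\le\sum_{\pi}\ \partial\varphi(\text{end of }\pi)\prod_{e\in\pi}\theta_e,\tag{A.1}$$
where $\pi$ runs over the self-avoiding walks from $w$. Pinned spins can be absorbed into the fields, and we use induction on the number of vertices.

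To pass from $\sigma_w=-1$ to $\sigma_w=1$, first change the argument of $\varphi$. This changes the mean by at most $2\partial\varphi(w)$. Then, in the model on $\Gamma-w$, shift the field at each neighbour $v$ of $w$ by $2K_{wv}$, one neighbour at a time. A shift changes $\Pr(\sigma_v=1)$ by at most $\theta_{wv}$, and preserves the law of the other spins given $\sigma_v$. So it changes the mean by at most $2\theta_{wv}|I_v\varphi|$, with the influence computed on $\Gamma-w$. The induction hypothesis now gives (A.1).

Self-avoiding walks are non-backtracking. It therefore suffices to show that $H(\theta)^{-1}=N(\theta)$, where $N(\theta)(w,v)$ is the total weight of the non-backtracking walks from $w$ to $v$.

Suppose first that the series $N(\theta)$ converges, and let $y=N(\theta)x$. Let $y_{v\setminus w}$ be the part of $y_v$ that comes from walks whose first step is not to $w$. Then
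$$y_w=x_w+\sum_{v\sim w}\theta_{wv}\,y_{v\setminus w},\qquad y_v=y_{v\setminus w}+\theta_{wv}\,y_{w\setminus v}.$$
The second relation and its mirror image give $y_{v\setminus w}=(y_v-\theta_{wv}y_w)/(1-\theta_{wv}^2)$. Substituting this into the first relation gives $H(\theta)y=x$.

Thus $N(z\theta)=H(z\theta)^{-1}$ for small $z>0$. The right side is rational in $z$ and has no pole in $[0,1]$. Each entry on the left is a power series with non-negative coefficients. By Pringsheim's theorem, these series converge at $z=1$, and the identity holds there. ∎
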